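\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\No}{\mathcal N_0}
\newcommand{\Ns}{\mathcal N_*}
\newcommand{\NP}{\mathcal N_{\rm P}}
\newcommand{\Ll}{\langle\ell\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\D}{\mathcal D}
\newcommand{\vt}{\vartheta}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{\mathbf}

\title{On multiclass wireless birth-and-death processes in the plane: noise decides whether delay diverges at capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multiclass spatial birth-and-death model of a wireless network with bandwidth parts, on the whole plane and with no symmetry between bands. File sizes are exponential, and the rate is Shannon's or its linearization. The path loss is positive and log-Lipschitz, with a moment of order larger than one; an example is $(1+|x|)^{-\beta}$ with $\beta>3$.

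We show that the nature of the transition at the critical arrival rate $\lambda_c$ changes at an explicit noise power $\Ns$. Below $\Ns$ the transition is discontinuous: the infinite network is stable at $\lambda_c$ itself, with finite densities and mean delays, and unstable at every larger rate. Above $\Ns$ it is unstable at $\lambda_c$, and densities and delays in the minimal stationary regime diverge as $(\lambda_c-\lambda)^{-1}$, with constants that we compute for every class. For one class and the linear rate, $\Ns>0$ whenever links have positive length. In that case we also find exactly when the Poisson heuristic predicts the correct critical rate.
\end{abstract}

\section{Introduction}

In the wireless birth-and-death model of Sankararaman and Baccelli \cite{SB}, links appear at random in space and time. Each one transmits a file at a rate set by the interference of the others, and then leaves. Popineau and Baccelli \cite{PB} added service differentiation by giving each link a subset of $K$ frequency bands. They found the critical arrival rate $\lambda_c$ on a torus when the bands play symmetric roles.

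Neither paper determines the performance of the stable network, and both estimate the user density by heuristics. The discussion in \cite{PB} asks whether the Poisson heuristic gives $\lambda_c$ exactly, and whether spatial correlations vanish as $\lambda\uparrow\lambda_c$. It also asks for extensions to non-symmetric traffic and to the whole plane.

The closest infinite-volume results concern a lattice model with symmetric interference. There, Sankararaman, Baccelli and Foss \cite{SBF} proved that the mean queue length at load $\rho<1$ is exactly proportional to $\rho/(1-\rho)$. Second and exponential moments were obtained in \cite{SS} and \cite{BS}. One might therefore expect delay always to diverge at capacity.

We show that in the plane this depends on the noise power $\No$. Take one class, the linear rate, links of length $r$ and path loss $\ell$, under the assumptions of Section~\ref{ssec:setup}. Let $\Ll=\int_{\R^2}\ell$, let $\kappa$ be the Fourier transform of $\ell/\Ll$, and let $j(\omega)=J_0(r|\omega|)$, where $J_0$ is the Bessel function. Put
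\begin{equation}\label{eq:single}
\Ns=\frac{\Ll}{4\pi^2}\int_{\R^2}\frac{\kappa^2(1-j^2)}{2-\kappa j}\dd\omega .
\end{equation}
The density $\mu$ of the minimal stationary regime satisfies
\[
\lim_{\lambda\uparrow\lambda_c}\Big(1-\frac{\lambda}{\lambda_c}\Big)\mu=\frac{(\No-\Ns)_+}{\Ll}.
\]
If $\No<\Ns$, then $\mu$ is finite at $\lambda_c$ and infinite at every larger rate. Theorem~\ref{thm:main} gives the corresponding statement for any number of bands and any distribution of classes. The value of $\lambda_c$ is the expected one, a Perron--Frobenius threshold as in power control \cite{Zan}. The contribution is the behavior at and near $\lambda_c$. We do not decide stability at the single point $(\lambda,\No)=(\lambda_c,\Ns)$.

Fluid limits cannot detect $\Ns$, because at $\lambda_c$ they have a half-line of equilibria. The motion along this half-line comes from the square of the random fluctuations. In finite dimension, such drifts go back to Katzenberger \cite{Kat}, and their effect on recurrence to Lamperti \cite{Lam}. In the plane there is no total population to follow, and the fluctuations have no spectral gap. Moreover, a congested region has to be shown to grow or to recede.

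We confine the interference field by deterministic space-time barriers, in the spirit of monotone approximation schemes \cite{BaSo}. To show that a barrier is not crossed, we apply the perturbed test function method \cite{Kus} locally, with a quadratic correction weighted by the law of a killed random walk.

\subsection*{Organization of the paper}
Section~\ref{sec:frame} defines the model and $\Ns$. Section~\ref{sec:prelim} collects comparison properties. Section~\ref{sec:main} states the theorem and derives it from a local estimate, Proposition~\ref{prop:local}, which is proved in the appendices. Section~\ref{sec:poisson} examines the Poisson heuristic, and Section~\ref{sec:disc} discusses the results.

\section{Mathematical framework}\label{sec:frame}

\subsection{Network setup}\label{ssec:setup}

A user is a triple $z=(x,y,C)$. It has a receiver $x\in\R^2$, a transmitter $y$ with $|x-y|=r\ge0$, and a nonempty set of bands $C\subset\{1,\dots,K\}$, called its class. Receivers arrive as a Poisson rain of intensity $\lambda$. Independently, the direction of $y-x$ is uniform, the class has law $(p_C)$, and the file has size $L_CV$, with $V$ exponential of mean one. All values of $\lambda$ are coupled by thinning.

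We keep only the classes with $p_C>0$, and assume that they are connected by the relation $C\cap U\ne\emptyset$. Otherwise the network splits into independent networks.

The path loss $\ell$ is positive and non-increasing, and we write $\ell(x)$ for $\ell(|x|)$. We assume that
\begin{equation}\label{eq:A}
\log\ell\text{ is Lipschitz},\qquad \int_{\R^2}|x|^\sigma\ell(x)\dd x<\infty\quad\text{for some }\sigma\in(1,2].
\end{equation}
In a configuration $\Phi$, the interference at $z$ is
\[
I(z,\Phi)=\sum_{z'=(x',y',U)\in\Phi\setminus\{z\}}|C\cap U|\,\ell(x-y').
\]
The noise power is $\No>0$. The file of $z$ is served at the linear rate $|C|\ell(r)/(\No+I)$, as in \cite{PB}, or at the Shannon rate $\ln(1+|C|\ell(r)/(\No+I))$. We set $\iota=0$ in the first case and $\iota=1$ in the second.

\subsection{Normalization and notation}

Let $1/\lambda_c$ be the Perron root of the matrix
\[
\Big(\frac{\Ll L_C\,|C\cap U|\,p_U}{\ell(r)|C|}\Big)_{C,U},
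\]
let $(h_C)$ be a positive right eigenvector, and call $\rho=\lambda/\lambda_c$ the load. For symmetric traffic one can take $h_C=L_C$, and $\lambda_c$ is given by the formula of \cite{PB}. Put
\[
\vt_C=\lambda_cp_Ch_C,\qquad k_{CU}=\frac{\Ll L_C|C\cap U|}{\ell(r)|C|h_C},\qquad b_C=\frac{L_C}{h_C}\Big(\frac{\No}{|C|\ell(r)}+\frac\iota2\Big).
\]
The matrix $(k_{CU}\vt_U)$ is stochastic and irreducible, with positive diagonal. Let $(\nu_C)$ be its invariant probability, and let $u_C=\nu_C/\vt_C$.

We view $h,u,b$ as functions of $z$. Let $\vt(\mathrm dz)$ be the product of Lebesgue measure in $x$, the uniform law of the direction, and the weights $\vt_C$. Let $\nu=u\vt$. Arrivals have intensity $\rho\vt/h$. Define
\[
k(z,z')=k_{CU}\frac{\ell(x-y')}{\Ll},\qquad J(z,\Phi)=\sum_{z'\in\Phi\setminus\{z\}}k(z,z').
\]
The normalized file $V$ is served at rate $1/(h\Lambda)$, where $\Lambda(z,\Phi)=g_C(J(z,\Phi))$. For both rate functions, $g_C$ is continuous and increasing, and
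\begin{equation}\label{eq:g}
g_C(J)>J,\qquad g_C(J)=J+b_C+o(1)\quad(J\to\infty).
\end{equation}

The Markov kernel $P(z,\mathrm dz')=k(z,z')\vt(\mathrm dz')$ preserves $\nu$. On functions of the receiver location it acts by $P\ph(x)=\E\ph(x+Z)$. Here $Z$ is the sum of a vector with density $\ell/\Ll$ and an independent uniform vector of length $r$. By \eqref{eq:A}, $k(z,z')\asymp k_{CU}\ell(x-x')$, and $P\ph$ is log-Lipschitz for $\ph\ge0$.

A \emph{cell} is a unit square centered on $\mathbb Z^2$. A subset of the plane is identified with the set of all $z$ whose receiver lies in it, so $\nu(Q)=1$ for a cell $Q$. For a function of $i$ users, put
\[
\|F\|_*=\sum_{Q_1,\dots,Q_i}\ \sup_{Q_1\times\dots\times Q_i}|F| .
\]
The $L^p$ norm of a random variable is $\|\cdot\|_p$. Constants in $\lesssim$ may depend on the model and on fixed parameters such as $p$.

\subsection{The critical noise}

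Let $\mb k=(k_{CU})$, $\mb\Theta=\operatorname{diag}(\vt_C)$, $\mb U=\operatorname{diag}(u_C)$, $\mb D=\operatorname{diag}(1/h_C)$ and $\mb M=\mb k^T\mb\Theta$. For $|\zeta|\le1$, put $\mb A=(\mathrm{Id}-\zeta\mb M)\mb D$ and consider the linear matrix equations
\begin{equation}\label{eq:lyap}
\mb{Da}+\mb{aA}^T=\mb{Uk},\qquad \mb{Ad}+\mb{dA}^T=-\mb{MaA}^T-\mb{Aa}^T\mb M^T .
\end{equation}
By Appendix~\ref{app:q}, they have a unique solution $\mb a(\zeta),\mb d(\zeta)$ for $\zeta\ne1$, which extends continuously to $\zeta=1$. Taking $\zeta=\kappa(\omega)j(\omega)$, define
\begin{equation}\label{eq:Delta}
\Delta=-\frac1{4\pi^2}\int_{\R^2}\operatorname{tr}\Big[\mb{\Theta M}\big(\kappa^2(\mb{Da}-\mb{Uk}+\zeta\mb{Dd})+\zeta^2\mb{Da}^T\big)\Big]\dd\omega .
\end{equation}
The integral converges because $\kappa\in L^2$. Finally, let
\[
\alpha=\sum_C\nu_Cb_C-\Delta .
\]
This is an increasing affine function of $\No$. The \emph{critical noise} $\Ns\in\R$ is its zero.

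For $K=1$ and $h=1$, we have $\mb M=1$ and $\mb a=-\mb d=\lambda_c^{-2}/(2-\zeta)$. Then $\Ns$ equals the right side of \eqref{eq:single} minus $\iota\ell(r)/2$, and $\alpha\vt_C=(\No-\Ns)/\Ll$. Thus $\Ns>0$ for every $r>0$ with the linear rate, and for all large $r$ with the Shannon rate.

\section{Preliminary properties and definitions}\label{sec:prelim}

\subsection{Monotonicity and stability}

\begin{lem}\label{lem:comp}
Let $\Psi,\Psi'$ be two systems. Assume that $\Psi$ has finitely many users, all of which also arrive in $\Psi'$ with the same files. Suppose that at each time $t<\tau$ at which $\Psi_t\subset\Psi'_t$, the users of $\Psi_t$ are served at least as fast in $\Psi$ as in $\Psi'$. Then $\Psi_t\subset\Psi'_t$ for all $t\le\tau$.
\end{lem}
\begin{proof}
At a first failure, some user would have finished in $\Psi'$ but not in $\Psi$, although it has received at least as much service in $\Psi$.
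\end{proof}

A \emph{finite network} is one that accepts only the arrivals in a bounded region of space-time. By Lemma~\ref{lem:comp}, it increases with the region. As in \cite{SBF}, we call the limit $(\Phi_t)_{t\in\R}$ the \emph{minimal regime}. Its law is invariant under translations of space and time. We write $\Phi_{C,t}$ for its users of class $C$ and $\mu_C$ for their density.

\begin{definition}
The network is \emph{stable} if the interference in $\Phi_0$ is almost surely finite everywhere. It is \emph{unstable} if this interference is almost surely infinite everywhere.
\end{definition}

In the stable case $\Phi_0$ is locally finite, and monotone convergence shows that $\Phi$ obeys the dynamics. Every solution of the dynamics dominates the finite networks. In the unstable case there is therefore no stationary regime with finite interference.

\subsection{Barriers}

A \emph{barrier} is a continuous function $\ph(x,t)\ge0$ such that $\ph^2$ is Lipschitz in $t$, uniformly in $x$. A \emph{lower} barrier is non-decreasing in $t$, and its support up to any given time is bounded in space-time. An \emph{upper} barrier is non-increasing in $t$. The sign $\pm$ means $+$ for lower barriers and $-$ for upper barriers. A network $\Phi'$ \emph{respects} $\ph$ at time $t$ if
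\[
\pm\big(\Lambda(z,\Phi'_t)-\ph(x,t)\big)\ge0\quad\text{for all }z.
\]

\begin{lem}\label{lem:pois}
Let $\Pi$ be the system of load $\rho'\le2$ in which $\Lambda$ is replaced by a barrier $\ph$. Users arriving where $\ph=0$ are discarded. Then $\Pi_t$ is Poisson with intensity $(\rho'\ph(\cdot,t)+O(1))\vt$. The number of arrivals and departures in a cell during a unit of time has bounded moments.
\end{lem}
\begin{proof}
Users do not interact, so $\Pi_t$ is Poisson. Its density $\theta$ with respect to $\vt$ solves $h\,\partial_t\theta=\rho'-\theta/\ph$ where $\ph>0$. Thus $\theta-\rho'\ph$ relaxes at rate $1/(h\ph)$ under the forcing $-\rho'\partial_t\ph=O(1/\ph)$. It is bounded, by variation of constants.

The numbers of arrivals and departures are Poisson variables. Their means differ by the change of $\theta$ over a unit of time, which is bounded.
\end{proof}

We will use the following \emph{mesh argument} for interference sums. Given a large parameter $m$, take a grid of step $1/m$ in $x$ and step $1$ in $t$. Moving $x$ by $O(1/m)$ multiplies each $k(z,z')$ by $1+O(1/m)$. Omitting the term $z'=z$ changes a sum by $O(1)$. Between grid times, the number of events in each cell has bounded moments. So it suffices to bound the sums at grid points. If there are polynomially many of them, Markov's inequality turns a bound valid in every $L^p$ into a simultaneous bound. This costs an arbitrarily small power of $m$, and an event of probability $O(m^{-N})$ for every $N$.

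\section{Main results}\label{sec:main}

Let $\mathcal W_C$ be the sojourn time of a typical arriving user of class $C$ in the minimal regime, and let $L_CV$ be its file size.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{ssec:setup}, the following hold for both rate functions, every class $C$, every bounded Borel set $A\subset\R^2$ and every $1\le p<\infty$.
\begin{enumerate}
\item[(i)] The network is stable for $\lambda<\lambda_c$ and unstable for $\lambda>\lambda_c$.
\item[(ii)] If $\No<\Ns$, it is stable at $\lambda_c$. Moreover, $\E[\Phi_{C,0}(A)^p]$ and $\E\mathcal W_C$ are bounded over $\lambda\le\lambda_c$.
\item[(iii)] If $\No>\Ns$, it is unstable at $\lambda_c$.
\item[(iv)] For every $\No>0$, as $\lambda\uparrow\lambda_c$,
\[
(1-\rho)\,\Phi_{C,0}(A)\to\alpha_+\vt_C|A|\ \text{ in }L^p,\qquad (1-\rho)\,\mathcal W_C\to\alpha_+h_CV\ \text{ in }L^1 .
\]
\end{enumerate}
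\end{theorem}

The proof rests on a local estimate. Informally, at load $1-\eps$, a high and slowly varying profile $\Lambda\approx\ph$ moves in the direction of $P\ph-\ph+\alpha-\eps\ph$.

\begin{prop}\label{prop:local}
Fix $\gamma\in(0,1/10]$, $c_0\ge1$ and $N$. Let $\ph$ be a barrier, $Q_0$ a cell with center $x_0$, and $t_1$ a time with $m:=\ph(x_0,t_1)\ge1$. Let $B$ be the square with center $x_0$ and side $2w+1$, where $w$ is an integer and $m^\gamma\le w\le m^{1/\gamma}$. Let $\eps$ and $S$ satisfy
\[
|\eps|\le c_0/m,\qquad\pm(\rho-1+\eps)\ge0,\qquad S\ge1/c_0,\qquad Sw^\sigma\ge m^{1/2+\gamma}.
\]
Suppose that for all $t\in[t_1-m^2,t_1+1]$:
\begin{enumerate}
\item[(a)] $\ph\ge m/c_0$, $|\nabla_x\ph|\le c_0m/w$ and $|\partial_t\ph|\le m^{-3}$ on $B$;
\item[(b)] $\ph\le c_0m(1+|x-x_0|/w)^\sigma$ on $\R^2$;
\item[(c)] $\pm(P\ph-\ph+\alpha-\eps\ph)\ge S$ on $B$.
\end{enumerate}
Then the following holds outside an event of probability $O(m^{-N})$, determined by the rain in $\{\ph>0\}$. Every finite network $\Phi'$ that respects $\ph$ before a time $\tau\in[t_1,t_1+1]$ satisfies
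\begin{equation}\label{eq:margin}
\pm\big(\Lambda(z,\Phi'_\tau)-\ph(x,\tau)\big)\ge1\quad\text{for all }z\in Q_0 .
\end{equation}
For a lower barrier, $\Phi'$ is required to accept all arrivals in $\{\ph>0\}$ up to time $t_1+1$. The constant depends only on $\gamma,c_0,N$, the Lipschitz constant of $\ph^2$ in time, and the model parameters other than $\lambda$.
\end{prop}

The proof is in Appendix~\ref{app:local}. We apply the proposition with $\tau$ the infimum of the times at which $\ph$ is not respected. A finite network is constant for a short time after $\tau$, and $\ph$ is uniformly continuous in time. A uniform positive margin at $\tau$ on all cells is therefore a contradiction.

\subsection{Upper bound}

\begin{lem}\label{lem:up}
Fix $\eta>0$, $N$, and a bounded set $A$ with $|A|>0$. For all large $n$, and all $\rho\le1$ with $(1-\rho)n\ge\alpha+\eta$, the network is stable and
\[
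\mathbb P\big[\Phi_{C,0}(A)>(1+\eta)\,n\,\vt_C|A|\big]\lesssim n^{-N},
\]
uniformly in $\rho$.
\end{lem}
\begin{proof}
For $t\le0$, use the upper barrier $\ph=(n^{10}+|x|+|t|)^{1/10}$. The empty network respects it when $n$ is large.

For a cell and an integer $t_1<0$ we have $m\ge n$. Take $w=\lfloor m\rfloor$, $\eps=(\alpha+\eta)_+/m$ and $S=\eta/2$, so that $\rho\le1-\eps$. On $B$ and in the time window, $\ph=m+o(1)$. Concavity of the tenth root gives $P\ph-\ph\le\ph^{-9}\E|Z|$. Hence Proposition~\ref{prop:local} applies with $\gamma=1/10$.

The exceptional events, over all cells and times, have total probability at most a constant times
\[
\sum_{x_0,t_1}(n^{10}+|x_0|+|t_1|)^{-(N+30)/10}\lesssim n^{-N}.
\]
Outside them, every finite network respects $\ph$ up to time $0$. Then $\Lambda(z,\Phi_0)\le\ph(x,0)$, and $\Phi_0\subset\Pi_0$ by Lemma~\ref{lem:comp}, where $\Pi$ has load $1$. By Lemma~\ref{lem:pois}, the number of class $C$ users of $\Pi_0$ in $A$ is Poisson with mean $(n+O(1))\vt_C|A|$. This gives the tail bound. Letting $n\to\infty$ gives stability.
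\end{proof}

\subsection{Lower bound: a growing droplet}

Fix $1<\beta_1<\beta_2<\sigma$. Put $R(t)=\min(t,t^{1/20})$ and
\begin{equation}\label{eq:drop}
\ph(x,t)=R(t)^{\beta_2}\big(1-|x|^2/R(t)^2\big)_+^{\beta_1}
\end{equation}
for $t>0$, and $\ph=0$ for $t\le0$. This is a lower barrier, and $|\partial_t\ph|\lesssim R^{\beta_2-20}$ for $t>1$.

\begin{lem}\label{lem:conv}
There are $c,c'>0$ such that, for large $R$ and $d=R-|x|\ge0$,
\[
P\ph-\ph\ge cR^{\beta_2-\beta_1}(1+d)^{\beta_1-2}-c'R^{\beta_2-\sigma}.
\]
\end{lem}
\begin{proof}
Let $F(s)=s_+^{\beta_1}$, $s=1-|x|^2/R^2$ and $s'=2x\cdot Z/R^2$. If $|Z|\le R$, then
\[
R^{-\beta_2}\ph(x+Z)\ge F(s-s')-O(|Z|^2/R^2).
\]
Since $Z$ is symmetric and $\E\min(1,|Z|^2/R^2)\lesssim R^{-\sigma}$,
\[
2R^{-\beta_2}(P\ph-\ph)\ge\E\big[F(s+s')+F(s-s')-2F(s);\,|Z|\le R\big]-O(R^{-\sigma}).
\]
The second difference is at least a constant times $|s'|^2(s+|s'|)^{\beta_1-2}$. If $|x|\ge R/2$, then $1\le R|s'|\le4$ with probability bounded below, and the claim follows because $s\asymp d/R$. If $|x|<R/2$, the positive term in the claim is $O(R^{\beta_2-2})$ and is absorbed by increasing $c'$.
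\end{proof}

\begin{lem}\label{lem:low}
Let $\eta>0$, and consider one of the following cases.
\begin{itemize}
\item $\rho>1$ is fixed. Put $T=\infty$.
\item $\eta<\alpha$ and $1/2\le\rho\le1$. Define $T\le\infty$ by $R(T+1)^{\beta_2}=(\alpha-\eta)/(1-\rho)$.
\end{itemize}
There is a finite set $\mathcal S\subset\mathbb Z^2$, independent of $\rho$ in the second case, with the following property. With probability at least $1-2\eta$, there is $x_*\in\mathcal S$ such that, on each bounded subinterval of $[0,T]$, all sufficiently large finite networks respect $\ph(\cdot-x_*,\cdot)$.
\end{lem}
\begin{proof}
First take $x_*=0$ and a large integer $t_1\le T$. Write $R=R(t_1)$, $d=R-|x_0|$ and $\gamma_1=(\beta_2-\beta_1)/8$. We obtain a margin on every cell $Q_0$.

\emph{Interior cells: $d\ge R^{\gamma_1}$.} Here $m\asymp R^{\beta_2-\beta_1}d^{\beta_1}$. With $w=\lfloor d/4\rfloor$, conditions (a) and (b) hold, and $m^\gamma\le w\le m^{1/\gamma}$ for a small fixed $\gamma$.

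If $\rho\le1$, take $\eps=1-\rho$. If $\rho>1$, take $\eps=-c_1/m$ with $c_1$ a large constant. In both cases $\alpha-\eps\ph\ge\eta$ on $B$, and $\rho\ge1-\eps$ when $t_1$ is large. Lemma~\ref{lem:conv} gives (c) with $S=\eta/2+c_2m/d^2$ for some $c_2>0$. Moreover
\[
Sw^\sigma\gtrsim d^\sigma+md^{\sigma-2}\ge m^{\sigma/2}.
\]
Since $\sigma>1$, Proposition~\ref{prop:local} applies if $\gamma$ is small enough.

\emph{Edge cells: $d<R^{\gamma_1}$, and $Q_0$ meets the disc of radius $R(t_1+1)$.} Near the edge of the disc, Lemma~\ref{lem:conv} gives
\[
P\ph-\ph\gtrsim R^{-2\gamma_1}(\ph+R^{8\gamma_1}).
\]
Put $m'=P\ph(x_0,t_1)$. Since $P\ph$ is log-Lipschitz, on $Q_0\times[t_1,t_1+1]$ we get $P\ph\asymp m'\gtrsim R^{6\gamma_1}$ and $P\ph-\ph\gtrsim(m')^{2/3}$.

Let $\Pi$ have load $\min(\rho,1)$. The shot noise $J(z,\Pi_t)$ has mean $P\ph+O(1)$ and cumulants $O(m')$. By the mesh argument, $J(z,\Pi_t)\ge P\ph-(m')^{3/5}$ on this set, outside an event of probability $O(R^{-N})$ for every $N$. A network that respects $\ph$ before $\tau$ contains $\Pi_\tau$. So \eqref{eq:margin} follows from \eqref{eq:g}.

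\emph{Other cells.} Here $\ph=0$ and $\Lambda\ge\min_Cg_C(0)>0$.

There are $O(R^2)$ cells of the first two kinds for each $t_1$. Choose an integer $t_*$ so large that the exceptional events with $t_1\ge t_*$ have total probability at most $\eta$. These events depend only on the rain after time $0$.

Call a cell a \emph{seed} if, during $[-1,0]$ and at load $1/2$, it receives $n_*$ users of every class whose files cannot be completed by time $t_*$ even without interference. For $n_*$ large, a seed centered at $x_*$ forces the network to respect $\ph(\cdot-x_*,\cdot)$ up to $t_*$. Cells are seeds independently and with positive probability. So a large finite set $\mathcal S$ contains the center of a seed with probability at least $1-\eta$. Choose the first one, and apply the preceding bounds conditionally on the rain before time $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

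Lemma~\ref{lem:up} gives stability for $\rho<1$. If $\alpha<0$, take $\eta=-\alpha$. The lemma then holds for all large $n$ at $\rho=1$. This gives (ii), by monotonicity in $\lambda$ and Little's law $\E\mathcal W_C=\mu_C/(\lambda p_C)$.

If $\rho>1$, or if $\rho=1$ and $\alpha>0$, then $T=\infty$ in Lemma~\ref{lem:low}. As $\eta$ is arbitrary, $\Lambda(z,\Phi_t)\to\infty$ almost surely for every $z$. Since $\Phi$ is stationary, $\Lambda(z,\Phi_0)=\infty$ almost surely. By \eqref{eq:A}, this then holds for all $z$ at once. This proves (i) and (iii).

For (iv), we may assume $|A|>0$. By Lemma~\ref{lem:up}, the variables $(1-\rho)\Phi_{C,0}(A)$ are bounded in every $L^p$, and are asymptotically at most $\alpha_+\vt_C|A|$ in probability. With Little's law, this settles the case $\alpha\le0$.

Let $\alpha>0$. As $\rho\uparrow1$, we have $T\gtrsim(1-\rho)^{-10}$. Hence $(1-\rho)\ph\to\alpha-\eta$, uniformly on bounded sets and for $t\in[T-(1-\rho)^{-2},T]$. On the event of Lemma~\ref{lem:low}, $\Phi_T$ contains the Poisson process $\Pi_T$ of one of finitely many translated barriers. Lemma~\ref{lem:pois} and stationarity give the matching lower bound, and so the first limit.

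By Mecke's formula, the typical user is an extra user added to the rain. Add it at the origin at time $T-(1-\rho)^{-2}$. This can only increase the interference. The same event then shows that the negative part of $(1-\rho)\mathcal W_C-\alpha h_CV$ tends to $0$ in probability, hence in $L^1$. Its mean tends to $0$ by Little's law and the first limit. This gives the second limit. \qed

\section{The Poisson heuristic}\label{sec:poisson}

Take $K=1$ and the linear rate. Let $I_\mu$ be the shot noise, with response $\ell$, of a planar Poisson process of intensity $\mu$. In the plane, the heuristic of \cite{SB,PB} estimates the density by the smallest solution $\mu^f$ of
\[
\rho=F(\mu^f),\qquad F(\mu)=\mu\Ll\,\E\frac1{\No+I_\mu}.
\]
It estimates the critical rate by $\lambda_{\rm P}=\lambda_c\sup F$. A failure of such a heuristic at low noise, associated with metastability, was found for a single uplink cell in \cite{AAB}.

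\begin{prop}
Let $\NP=\int\ell^2/\int\ell$. Then $\Ns<\NP$, and $\lambda_{\rm P}=\lambda_c$ if and only if $\No\ge\NP$. Otherwise $\lambda_{\rm P}>\lambda_c$. As $\lambda\uparrow\lambda_c$:
\begin{itemize}
\item if $\No>\NP$, then $\mu^f/\mu\to(\No-\NP)/(\No-\Ns)<1$;
\item if $\Ns<\No<\NP$, then $\mu^f$ stays bounded while $\mu\to\infty$.
\end{itemize}
\end{prop}
\begin{proof}
Since $(1-j^2)/(2-\kappa j)<1$ almost everywhere, Plancherel's formula gives $\Ns<\NP$. The variable $I_\mu$ has mean $\mu\Ll$, variance $\mu\Ll\NP$ and cumulants $O(\mu)$. A Taylor expansion gives
\[
F(\mu)=1-\frac{\No-\NP}{\mu\Ll}+O(\mu^{-3/2}).
\]
The function $F$ is continuous and $F(0)=0$. If $\No<\NP$, it therefore exceeds $1$ somewhere, and $\mu^f$ is bounded for $\rho\le1$.

If $n=\No-\NP>0$, Mecke's formula and Jensen's inequality for the density $\ell/\Ll$ give
\[
1>\E\frac{I_\mu}{n+I_\mu}=\mu\int\ell(x)\,\E\frac1{n+\ell(x)+I_\mu}\dd x\ge F(\mu).
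\]
So $\sup F=1$, and this extends to $\No=\NP$ by continuity. For $n>0$ we also get $\mu^f\to\infty$ as $\rho\uparrow1$, hence $(1-\rho)\mu^f\to n/\Ll$. Theorem~\ref{thm:main}(iv) completes the proof.
\end{proof}

\section{Discussion and extensions}\label{sec:disc}

\subsection{Interpretation of the results}

When $\No>\Ns$, Theorem~\ref{thm:main}(iv) shows that normalized correlations vanish at capacity. For bounded sets $A,A'$ of positive area and any classes $C,U$,
\[
\frac{\E[\Phi_{C,0}(A)\Phi_{U,0}(A')]}{\mu_C\mu_U|A||A'|}\to1 .
\]
This is the decorrelation that \cite{PB} asks about. It does not make the Poisson heuristic asymptotically exact, because correlations of relative size $1-\rho$ contribute to the leading constant.

When $\No<\Ns$, the mean delay stays bounded until the network becomes unstable. Raising all transmit powers by a common factor is equivalent to lowering $\No$. It leaves $\lambda_c$ unchanged, but if $\Ns>0$ a finite factor removes the divergence of delay.

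For one class, $\Delta$ is positive because interference is not reciprocal: $\ell(x-y')$ differs from $\ell(x'-y)$. It vanishes for $r=0$. This is consistent with the absence of the effect in the symmetric lattice model of \cite{SBF}.

\subsection{Possible extensions}

Stability at $(\lambda_c,\Ns)$ would require the next term in the expansion of Appendix~\ref{app:local}. Assumption \eqref{eq:A} excludes compactly supported path loss and power laws with exponent in $(2,3]$. The latter would need a different droplet. We have not considered general file sizes, or stationary regimes other than the minimal one.

\begin{thebibliography}{99}
\bibitem{SB} A. Sankararaman and F. Baccelli, Spatial birth-death wireless networks, \emph{IEEE Trans. Inform. Theory} 63 (2017).
\bibitem{PB} P. Popineau and F. Baccelli, On multiclass spatial birth-and-death processes with wireless-type interactions, arXiv:2205.15799.
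\bibitem{SBF} A. Sankararaman, F. Baccelli and S. Foss, Interference queueing networks on grids, \emph{Ann. Appl. Probab.} 29 (2019), 2929--2987.
\bibitem{SS} S. Shneer and A. Stolyar, Stability and moment bounds under utility-maximising service allocations: finite and infinite networks, arXiv:1812.01435.
\bibitem{BS} S. Banerjee and A. Sankararaman, Ergodicity and steady state analysis for interference queueing networks, arXiv:2005.13051.
\bibitem{Zan} J. Zander, Performance of optimum transmitter power control in cellular radio systems, \emph{IEEE Trans. Veh. Technol.} 41 (1992).
\bibitem{Kat} G. S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, \emph{Ann. Probab.} 19 (1991).
\bibitem{Lam} J. Lamperti, Criteria for the recurrence or transience of stochastic process I, \emph{J. Math. Anal. Appl.} 1 (1960).
\bibitem{BaSo} G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991).
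\bibitem{Kus} H. J. Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes}, MIT Press, 1984.
\bibitem{AAB} A. AlAmmouri, J. G. Andrews and F. Baccelli, Stability and metastability of traffic dynamics in uplink random access networks, arXiv:1906.04683.
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{vBE} B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, \emph{Ann. Math. Statist.} 36 (1965).
\end{thebibliography}

\appendix

\section{The quadratic correction}\label{app:q}

A translation-invariant kernel $q(z,z')$ has \emph{short range} if
\[
\sum_{Q'}(1+\operatorname{dist}(Q,Q'))\sup_{Q\times Q'}|q|<\infty .
\]
The kernel $k$ has short range. Define
\[
(\mathcal Kq)(z,z')=\int k(z'',z)\,q(z'',z')\,\vt(\mathrm dz'').
\]

\begin{lem}\label{lem:q}
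There is a symmetric short-range kernel $q$ such that, with
\[
\tilde q(z,z')=q(z,z')/h(z)-u(z)k(z,z'),
\]
the kernel $\tilde q-\mathcal K\tilde q$ is antisymmetric, and $\int_Q\mathcal K\tilde q(z,z)\,\vt(\mathrm dz)=-\Delta$ for every cell $Q$.
\end{lem}
\begin{proof}
We first solve \eqref{eq:lyap}. The matrix $\mb A^T$ is similar to $\mb D(\mathrm{Id}-\zeta\mb{k\Theta})$, and $\mb{k\Theta}$ is stochastic with positive diagonal. By Gershgorin's theorem, the eigenvalues of $\mb A$ have positive real part when $|\zeta|\le1$ and $\zeta\ne1$. At $\zeta=1$ the same holds, except for the eigenvalue $0$, which is simple by irreducibility. So the first equation is uniquely solvable on the closed disc, and the second on the closed disc without $1$. The solutions are rational in $\zeta$, and $\mb d$ is symmetric.

Near $\zeta=1$, let $e(\zeta)$ be the small eigenvalue of $\mb A$, with analytic left eigenvector $l(\zeta)$. The only small eigenvalue of $\mb X\mapsto\mb{AX}+\mb{XA}^T$ is $2e$. It is simple, and the corresponding coordinate is $l^T\mb Xl$. On the right side of the second equation, this coordinate equals $-2e\,l^T\mb{Ma}\,l$. Hence $\mb d$ has no pole at $1$. The Taylor coefficients of $\mb a$ and $\mb d$ at $0$ therefore decay geometrically.

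For $i\ge0$, both $\kappa(\kappa j)^i$ and $\kappa^2(\kappa j)^i$ are Fourier transforms of radial probability densities. These densities have first moment $O(i+1)$, and are log-Lipschitz with the same constant as $\ell$. Thus, with $\zeta=\kappa j$, the inverse transforms of $\kappa\mb a$ and $\kappa^2\mb d$ give short-range kernels.

Write $[\mb X_1,\mb X_2,\mb X_3]$ for the kernel
\[
X_{1,CU}(x-y')+X_{2,CU}(y-x')+X_{3,CU}(y-y'),
\]
where the radial function $X_i$ has transform $\mb X_i$. Exchanging $z$ and $z'$ gives $[\mb X_2^T,\mb X_1^T,\mb X_3^T]$. Integrating over $z''$ gives
\[
\mathcal K[\mb X_1,\mb X_2,\mb X_3]=[0,\ \zeta\mb{MX}_2,\ \kappa\mb{MX}_1+\zeta\mb{MX}_3].
\]
Take $q=[\kappa\mb a,\kappa\mb a^T,\kappa^2\mb d]$, which is symmetric. Then $\tilde q=[\kappa(\mb{Da}-\mb{Uk}),\kappa\mb{Da}^T,\kappa^2\mb{Dd}]$. By the first equation in \eqref{eq:lyap},
\[
\tilde q-\mathcal K\tilde q=[-\kappa\mb{aA}^T,\ \kappa\mb{Aa}^T,\ \kappa^2(\mb{Ad}+\mb{MaA}^T)].
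\]
This is antisymmetric by the second equation. Finally, on the diagonal $z=z'$, the second component of $\mathcal K\tilde q$ is evaluated at distance $r$ and the third at $0$. Fourier inversion gives \eqref{eq:Delta}.
\end{proof}

\section{Estimates for a killed walk}\label{app:walk}

Let $Q^+$ be the $3\times3$ block of cells around $Q$, and put $\D(F)=\sum_Q\operatorname{osc}_{Q^+}F$. Joining two cells by a path of adjacent cells shows that, for every short-range kernel $q$,
\begin{equation}\label{eq:chain}
\big\|(F(z)-F(z'))\,q(z,z')\big\|_*\lesssim\D(F).
\end{equation}

Let $B$ be a square made of cells, let $z_0\in B$, and let $a\asymp1$ be a function on $B$. The adjoint of $P$ in $L^2(\nu)$ is $P^*F(z')=u(z')^{-1}\int F(z)k(z,z')\nu(\mathrm dz)$. Define $f_v\ge0$, for $v\ge0$, by
\begin{equation}\label{eq:f}
a\dot f=P^*f-f\ \text{ and }\ uaf_0=k(z_0,\cdot)\ \text{ on }B,\qquad f=0\ \text{ outside }B .
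\end{equation}
Then $af_v\nu$ is the law at time $v$ of a walk with initial law $P(z_0,\cdot)$, jump kernel $P$ and jump rate $1/a$, killed outside $B$. In particular,
\begin{equation}\label{eq:kill}
\int f_v\dd\nu\lesssim1,\qquad\int_0^\infty\!\!\int f_v(z)P(z,B^c)\,\nu(\mathrm dz)\dd v\le1 .
\end{equation}

\begin{lem}\label{lem:walk}
For every $\theta\in(0,1)$,
\[
\|f_v\|_*\lesssim1,\qquad\sum_Q\sup_Qf_v^2\le\D(f_v)^2,\qquad\int_0^\infty\big(\D(f_v)^2+\|\dot f_v\|_*^2\big)\dd v\lesssim|B|^\theta .
\]
\end{lem}
\begin{proof}
We have $\|P^*F\|_*\lesssim\int|F|\dd\nu$. Both $F=f$ and $F=\dot f$ solve $a\dot F=P^*F-F$ on $B$. Variation of constants gives, for some $c>0$,
\begin{equation}\label{eq:duh}
\|F_v\|_*\lesssim e^{-cv}+\int_0^ve^{-c(v-v')}\int|F_{v'}|\dd\nu\dd v' .
\end{equation}
This proves the first bound. The second is the Sobolev inequality $\sum F^2\le\sum|\nabla_1F|\cdot\sum|\nabla_2F|$ on $\mathbb Z^2$, applied to $Q\mapsto\sup_Qf$.

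For the third, write $f,f'$ for $f(z),f(z')$, and $\iint$ for integration against $\nu(\mathrm dz)P(z,\mathrm dz')$. Put $D_1=\iint|f-f'|$. Since $P$ preserves $\nu$,
\begin{align*}
-\frac{\mathrm d}{\mathrm dv}\int af^{1+\theta}\dd\nu&=\iint\big[f^{1+\theta}-(f')^{1+\theta}-(1+\theta)(f')^{\theta}(f-f')\big]\\
&\gtrsim\iint\frac{(f-f')^2}{(f+f')^{1-\theta}} .
\end{align*}
H\"older's inequality gives $\iint(f+f')^{1-\theta}\lesssim|B|^\theta$. By Cauchy--Schwarz, $\int_0^\infty D_1^2\dd v\lesssim|B|^\theta$. Since $\int|\dot f|\dd\nu\lesssim D_1$, \eqref{eq:duh} gives the bound on $\dot f$.

It remains to show that $\D(f)\lesssim D_1+\|\dot f\|_*$. For some fixed $i$ we have $P^i(z,\mathrm dz')\gtrsim\ell(x-x')\nu(\mathrm dz')$. The triangle inequality along $i$ steps gives
\[
\int\!\!\int\ell(x-x')\,|f(z)-f(z')|\,\nu(\mathrm dz)\nu(\mathrm dz')\lesssim D_1 .
\]
With $f_Q=\int_Qf\dd\nu$, it follows from \eqref{eq:A} that $\sum_Q\sup_{Q^+}|P^*f-f_Q|\lesssim D_1$. Hence $\D(P^*f)\lesssim D_1$. Also $\|1_{B^c}P^*f\|_*\lesssim D_1$, because $f_Q=0$ outside $B$. Since $f=P^*f-1_{B^c}P^*f-1_Ba\dot f$, the claim follows.
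\end{proof}

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

We may assume that $m$ is large. Let $\delta=\gamma/10$, replace $S$ by $\min(S,m^{1/2+\delta})$, and put
\[
G=m^{1/2+\delta}/S,\qquad H=m^{1/2+2\delta},\qquad t_0=t_1-Gm .
\]
Then $1\le G\lesssim m^{1/2+\delta}$ and $G\le m^{-\delta}w^\sigma$. We use the time variable $v=(t-t_0)/m\in[0,G+1/m]$. Unless a time is displayed, $\ph$ now means $\ph(\cdot,t_0)$. An event is \emph{likely} if its complement has probability $O(m^{-N})$ for every $N$.

\subsection*{Step 1: a comparison process}

Let $\Pi$ be the system of Lemma~\ref{lem:pois} with load $1-\eps$ and barrier $\ph(x,\min(t,t_0))$. For $z\in B$, put
\begin{equation}\label{eq:chi}
\chi(z)=\int_{B^c}\ell(x-x')\Big(1+\frac{|x'-x_0|}w\Big)^\sigma\dd x'\ \lesssim\ P(z,B^c)+w^{-\sigma}.
\end{equation}
For $t\ge t_0$, condition (b) and Minkowski's inequality over cells show that $\int_{B^c}k(z,\cdot)\dd(\Pi_t-\ph\vt)$ has $L^p$ norm $O(\sqrt m\,\chi(z))$. By the mesh argument, it is likely that
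\begin{equation}\label{eq:out}
\Big|\int_{B^c}k(z,\cdot)\dd(\Pi_t-\ph\vt)\Big|\le E(z):=m^{1/2+\delta/4}\chi(z)
\end{equation}
for all $z\in B$ and $t\in[t_0,t_1+1]$.

Define a system $\Psi$ with the same arrivals as $\Pi$. It coincides with $\Pi$ before $t_0$, and outside $B$ at all times. In $B$ after $t_0$, put
\begin{gather*}
\xi=(\Psi-\ph\vt)|_B,\qquad X(z)=\int_{z'\ne z}k(z,z')\,\xi(\mathrm dz'),\\
s=\eps\ph+b-\alpha\pm(S/2-E),\qquad Y=X+s .
\end{gather*}
There, users are served at rate $1/(h(\ph+\hat Y))$, where $\hat Y$ is $Y$ truncated to $[-H,H]$. Since files are exponential, $\Psi|_B$ is a Markov jump process. Let $v_*$ be the first time at which $\sup_B|Y|>H$.

\subsection*{Step 2: moment bounds}

We claim that, at each fixed time, for every bounded measurable $F$ on $B^i$,
\begin{equation}\label{eq:multi}
\Big\|\int F\dd\xi^{\otimes i}\Big\|_p\lesssim H^i\|F\|_* .
\end{equation}
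It suffices to treat $|F|\le1$ supported on one product of cells.

Replacing $\hat Y$ by $-H$ and by $H$ gives systems $\Psi^-\subset\Psi\subset\Psi^+$ with deterministic rates. At a fixed time, $\Psi^-$ and $\Psi^+-\Psi^-$ are independent Poisson processes on $B$. Their intensities are $(\ph+O(H))\vt$ and $O(H)\vt$. Write $\xi=\xi^-+\xi'$, where $\xi^-$ is $\Psi^-$ minus its intensity. Then
\[
|\xi'|\le\Psi^+-\Psi^-+O(H)\vt .
\]
The right side is independent of $\xi^-$, and its mass in a cell is $O(H)$ in every $L^p$.

First integrate over tuples of distinct points, and expand the product. With the $\xi'$ variables fixed, the integral over $i'$ factors $\xi^-$ is a multiple Wiener--It\^o integral. For even $p$, its $p$th moment is a sum over partitions of the $i'p$ variables without singletons, with one integration against the intensity per block \cite[Chapter 12]{LP}. Its $L^p$ norm is therefore $O(m^{i'/2})$. Independence and Minkowski's inequality give the bound $O(m^{i'/2}H^{i-i'})=O(H^i)$.

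On the remaining tuples, each group of two or more equal variables is integrated once against $\Psi=\ph\vt+\xi$. This contributes a factor $O(m)$, and $m\le H^2$. So \eqref{eq:multi} holds.

In particular $\|\Psi(Q)\|_p\lesssim m$. Each user leaves at rate $O(1/m)$ in the original time, so the mesh argument also applies to $\Psi$.

\subsection*{Step 3: the drift}

Fix $z_0\in B$ and $v_1\le G+1/m$. Take $a=h\ph/m$ in \eqref{eq:f}, and put $n(v_1)=\int_0^{v_1}\int f_v\dd\nu\dd v$. We prove that
\begin{equation}\label{eq:key}
\Big\|1_{\{v_*\ge v_1\}}\Big(X_{v_1}(z_0)\mp\frac S2\,n(v_1)\Big)\Big\|_p\lesssim m^{1/2+\delta/4}.
\end{equation}

At time $v\le v_1$, write $f=f_{v_1-v}$, $\psi=uaf$ and $\bar f(z,z')=(f(z)+f(z'))/2$. With $q$ from Lemma~\ref{lem:q}, put
\[
W(z)=\int_{z'\ne z}\bar f(z,z')\,q(z,z')\,\xi(\mathrm dz'),\qquad\mathcal F_v=\int\psi\dd\xi+\frac1{2m}\int W\dd\xi .
\]
By \eqref{eq:multi}, the second term of $\mathcal F$ is $O(H^2/m)$ in $L^p$. Hence $\mathcal F_{v_1}=X_{v_1}(z_0)+O(H^2/m)$. At $v=0$ the configuration is Poisson with intensity $(\ph+O(1))\vt$, so $\|\mathcal F_0\|_p\lesssim\sqrt m$.

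An arrival at $z$ adds $\psi(z)+W(z)/m$ to $\mathcal F$, and a departure subtracts this quantity. Before $v_*$, the arrival intensity minus the departure intensity is
\[
\frac mh\Big[(1-\eps)\vt-\frac{\Psi}{\ph+Y}\Big]=-\frac m{h\ph}\Big[\eps\ph\vt+\frac{\xi-Y\vt}{1+Y/\ph}\Big].
\]
The jumps therefore contribute the drift
\begin{equation}\label{eq:drift}
-\int_B\Big(uf+\frac W{h\ph}\Big)\Big[\eps\ph\dd\vt+\frac{\mathrm d\xi-Y\dd\vt}{1+Y/\ph}\Big].
\end{equation}

We call a term \emph{negligible} if its $L^p$ norm on $\{v<v_*\}$ is at most a constant times
\[
\mathcal E_v=\frac{H^2}m\Big(\D(f)+\|\dot f\|_*+\frac1w\Big)+\frac{H^3}{m^2}+\frac{HS}m .
\]
Since $|B|\lesssim m^{2/\gamma}$, Lemma~\ref{lem:walk} with small $\theta$ and Cauchy--Schwarz give
\begin{equation}\label{eq:err}
\int_0^{v_1}\mathcal E_v\dd v\lesssim m^{1/4+5\delta}+m^{1/2+5\delta-\gamma}+m^{7\delta}\lesssim\sqrt m .
\end{equation}

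\emph{Higher-order terms.} In \eqref{eq:drift}, expand $(1+Y/\ph)^{-1}$ to second order against $uf$, and to first order against $W/(h\ph)$. We have $|s|\lesssim H$, so the terms of degree three in $(Y,W,\xi)$ are $O(H^3/m^2)$ by \eqref{eq:multi}. The remainders are bounded by a constant times
\[
m^{-3}\int(H^3f+H^2|W|)\dd(\Psi+m\vt).
\]
Put $F_Q=\sum_{Q'}\sup_{Q\times Q'}\bar f|q|$, so that $\sum_QF_Q\lesssim1$. By \eqref{eq:multi},
\begin{equation}\label{eq:W}
\Big\|\int_QW^2\dd(\Psi+m\vt)\Big\|_p\lesssim mH^2F_Q^2 .
\end{equation}
By Cauchy--Schwarz in each cell, the remainders are also $O(H^3/m^2)$.

\emph{Second-order terms containing $s$ or $\eps\ph$.} Since $f$ vanishes outside $B$, \eqref{eq:chain} and \eqref{eq:chi} give $\|f\chi\|_*\lesssim\D(f)+1/w$. Thus $\|fs\|_*\lesssim S+H(\D(f)+1/w)$. By \eqref{eq:multi} and \eqref{eq:chain}, these terms have norm at most a constant times
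\[
\frac Hm\big(1+\|fs\|_*+H\D(f)\big),
\]
and are negligible.

What remains of \eqref{eq:drift} is
\begin{equation}\label{eq:rest}
\int f(s-\eps\ph)\dd\nu-\int uf\,(\mathrm d\xi-X\dd\vt)-\int_B\frac{W/h-ufX}{\ph}\,(\mathrm d\xi-X\dd\vt).
\end{equation}

\emph{The linear term.} The middle term of \eqref{eq:rest}, with its sign, equals $\int u(P^*f-f)\dd\xi$. By \eqref{eq:f}, it cancels the drift due to the time dependence of $\psi$. The time dependence of $\bar f$ contributes $O(H^2\|\dot f\|_*/m)$, which is negligible.

\emph{The quadratic term.} For $z,z'\in B$, put
\[
q_f(z,z')=\frac{\bar f(z,z')q(z,z')/h(z)-f(z)u(z)k(z,z')}{\ph(z)},
\]
and let $q_f=0$ otherwise. Separating the diagonal, the last term of \eqref{eq:rest}, with its sign, equals
\begin{equation}\label{eq:quad}
-\int_{z\ne z'}(q_f-\mathcal Kq_f)\dd\xi^{\otimes2}+\int_B\mathcal Kq_f(z,z)\,\Psi(\mathrm dz).
\end{equation}
Let $\tilde f=f/\ph$ on $B$, and $\tilde f=0$ outside. By (a), $\D(\tilde f)\lesssim(\D(f)+1/w)/m$. By \eqref{eq:chain}, we have on $B^2$ and on $B$ respectively
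\[
q_f-\mathcal Kq_f\approx\frac{\tilde f(z)+\tilde f(z')}2\,(\tilde q-\mathcal K\tilde q),\qquad\mathcal Kq_f(z,z)\approx\tilde f(z)\,\mathcal K\tilde q(z,z),
\]
with errors of $\|\cdot\|_*$ norm $O((\D(f)+1/w)/m)$. These errors contribute negligible terms to \eqref{eq:quad}.

The first kernel on the right is antisymmetric by Lemma~\ref{lem:q}, so its integral vanishes. In the second integral, replacing $\Psi$ by $\ph\vt$ costs $O(H/m)$. Replacing $\mathcal K\tilde q(z,z)\vt(\mathrm dz)$ by $-\Delta\,\nu(\mathrm dz)$, which has the same mass in each cell, costs $O(\D(f))$. Thus \eqref{eq:quad} equals $-\Delta\int f\dd\nu$ up to negligible terms.

By the definition of $\alpha$, the function $b-\alpha-\Delta$ has $\nu$-mean zero in each cell. So its integral against $f\nu$ is $O(\D(f))$. Up to negligible terms, the whole drift of $\mathcal F$ is therefore
\[
\pm\int f\,(S/2-E)\dd\nu .
\]
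By \eqref{eq:kill}, \eqref{eq:chi} and $G\le w^\sigma$, the time integral of $\int fE\dd\nu$ is $O(m^{1/2+\delta/4})$.

\emph{The martingale.} The predictable quadratic variation of $\mathcal F$ is at most a constant times
\[
\int_0^{v_1}\!\!\int_B(\psi^2+W^2/m^2)\dd(\Psi+m\vt)\dd v .
\]
Young's inequality gives $\sum_QF_Q^2\lesssim\sum_Q\sup_Qf^2$. By \eqref{eq:W} and Lemma~\ref{lem:walk}, the quadratic variation has $L^p$ norm $O(m\int\D(f)^2\dd v)=O(m^{1+\delta/2})$.

The jumps are $O(1+\max_Q\Psi_v(Q)/m)$. Bound $\Psi_v(Q)$ by its value at time $\lfloor v\rfloor$ plus the later arrivals. This shows that the largest jump is $O(m^\delta)$ in $L^p$. The Burkholder--Rosenthal inequality
\[
\|M\|_p\lesssim\|\langle M\rangle^{1/2}\|_p+\|\text{largest jump}\|_p\qquad(p\ge2)
\]
bounds the martingale part by $O(m^{1/2+\delta/4})$. With \eqref{eq:err}, this proves \eqref{eq:key}.

\subsection*{Step 4: conclusion}

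Apply \eqref{eq:key} at the points of a grid starting at $v=0$. By the mesh argument, it is likely that
\begin{equation}\label{eq:unif}
X_v(z_0)=\pm\frac S2\,n(v)+O(m^{1/2+\delta/2})
\end{equation}
for all $z_0\in B$ and $v\le\min(v_*,G+1/m)$. Here $n$ is computed from a nearby grid point, at the last grid time before $v$. Since $n(v)\lesssim G$, we get $|Y|\lesssim m^{1/2+\delta}$, which is less than $H$. Hence $v_*>G+1/m$, and the truncation is never used.

Let $z_0\in Q_0$. The walk of Appendix~\ref{app:walk} jumps at a bounded rate, and its spatial steps are independent copies of $Z$. The sum of $i$ such steps has $\sigma$th moment $O(i)$ \cite{vBE}. By Doob's inequality, the walk stays in $B$ until time $G$ with probability $1-o(1)$, because $G\le m^{-\delta}w^\sigma$. So $n(v)\gtrsim G$ for $v\ge G/2$. By \eqref{eq:unif},
\begin{equation}\label{eq:gain}
\pm Y\gtrsim m^{1/2+\delta}\quad\text{on }Q_0\text{ for }t\in[t_1,t_1+1].
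\end{equation}

Now work on the likely event on which \eqref{eq:out} and \eqref{eq:unif} hold. It depends only on the rain in $\{\ph>0\}$. For $z\in B$ and $t\in[t_0,t_1+1]$, \eqref{eq:out} gives $|J(z,\Psi_t)-P\ph-X|\le E$. By (c) and the definition of $s$,
\[
\pm\big(J(z,\Psi_t)+b-\ph-Y\big)\ge S/2 .
\]
Since $\ph+Y\asymp m$ and $S\ge1/c_0$, \eqref{eq:g} gives
\begin{equation}\label{eq:dom}
\pm\big(\Lambda(z,\Psi_t)-\ph-Y\big)\ge0 .
\end{equation}

Let $\Phi'$ respect the barrier before $\tau$. We apply Lemma~\ref{lem:comp} to obtain, up to time $\tau$, the inclusion $\Psi_t\subset\Phi'_t$ for a lower barrier and $\Phi'_t\subset\Psi_t$ for an upper barrier. The arrivals are ordered because $\pm(\rho-1+\eps)\ge0$. Before $t_0$, and outside $B$, the rates are ordered because the barrier is respected and is monotone in time. In $B$ after $t_0$, they are ordered by \eqref{eq:dom} and the monotonicity of $\Lambda$.

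Thus \eqref{eq:dom} holds at time $\tau$ with $\Phi'_\tau$ in place of $\Psi_\tau$. By (a), $|\ph(x,\tau)-\ph(x,t_0)|\le1$ on $Q_0$. Together with \eqref{eq:gain}, this gives \eqref{eq:margin}. \qed

\end{document}
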